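\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb R}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bde}{\bm{\delta}}
\newcommand{\uD}{\underline{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Network-Independent Dwell Times for Neural-PI Frequency Control in Lossless Power Grids with Variable Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inertia of a power grid jumps when machines and inverters change status, and repeated jumps can destabilize a frequency controller that is stable at every fixed inertia. Feng, Cui, Cort\'es and Shi showed that switched Neural-PI control is exponentially input-to-state stable (Exp-ISS) if the average dwell time of the inertia exceeds a threshold that depends on the whole network. For the same lossless nonlinear swing model, we give an explicit threshold that depends only on the inertia-to-damping ratio, the relative size of the jumps, the mismatch between the controllers and the chatter bound of the inertia signal. It does not involve the number of buses, the topology, the susceptances, the costs or the integral gain. The Exp-ISS estimate holds while line angles stay within $\pm\pi/2$, and an energy condition ensures that they do. For one Lipschitz monotone controller of any steepness, a minimum dwell time above $6J$ suffices, where $J$ is the relative inertia increase times the inertia-to-damping ratio before the jump. A two-bus system can be unstable at dwell time $J/25$, so this bound is optimal up to an absolute constant. For event-triggered controller selection with long enough trial phases, the minimum dwell time we require is linear in the mismatch, and linear growth is necessary.
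\end{abstract}

\section{Introduction}
Frequency control keeps generation and demand in balance, and the inertia of the grid determines how quickly the frequency reacts to an imbalance. As inverter-based resources displace synchronous machines, inertia changes during operation. The frequency is continuous across such a change, so an increase in inertia adds to the energy of the frequency error. Well-timed increases can therefore sustain growing oscillations \cite{kasis}. An operator needs to know how often the inertia may safely change.

Feng, Cui, Cort\'es and Shi \cite{feng} studied this question for nonlinear swing dynamics under a pool of Neural Proportional-Integral (Neural-PI) controllers selected online. Their main result \cite[Theorem 3]{feng} gives exponential input-to-state stability (Exp-ISS) when the average dwell time of the inertia exceeds some $\tau_a^*$. This threshold comes from the decay rate of a Lyapunov function, so it is governed by the slowest mode of the closed loop. It must be recomputed whenever the network or the controller changes, and it diverges as the integral gain tends to zero.

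We show that, once the number of switches in a burst is bounded, slow modes place no restriction on the dwell time. A jump of inertia acts only on kinetic energy. Convexity of the potential implies that kinetic energy can be large only if a proportional amount of energy has just been dissipated, and the proportion does not depend on the network. Each jump can thus be paid for by the dissipation that precedes it.

All results concern the lossless, constant-voltage model of \cite{feng} with Lipschitz monotone controllers. Our contributions are as follows.
\begin{itemize}
\item For each chatter bound, we give an explicit network-independent average dwell time that ensures Exp-ISS under arbitrary controller switching. The estimate holds while line angles stay within $\pm\pi/2$, and we identify initial states and disturbances for which they do. The integral term may be nonlinear.
\item Under a minimum dwell time, we reduce the threshold to $6J$ for one controller, where $J$ measures the inertia jump in seconds. For the event-triggered algorithm of \cite{feng} with long enough trial phases, we obtain a threshold linear in the mismatch between controllers.
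\item We prove that the first of these two bounds is optimal up to an absolute constant and that the second has the optimal order in the mismatch. We also prove that no threshold can be independent of both the chatter bound and the integral gain.
\end{itemize}

\subsection{Related Work}
Table~\ref{tab:summary} compares the closest results.

\subsubsection{Frequency control under constant inertia}
Exponential convergence of distributed averaging integral control was proved in \cite{weitenberg} with a strict Lyapunov function. Monotone neural controllers with integral action were shown to be asymptotically stabilizing in \cite{jiang,cui}. We use the energy function that underlies these works, without cross terms.

\subsubsection{Frequency control under variable inertia}
Kasis, Timotheou and Polycarpou \cite{kasis} prove local asymptotic convergence under a network-independent condition: the inertia at each bus is locally Lipschitz in time and grows at less than twice a local passivity constant. Their supply dynamics are more general than ours, but jumps are excluded. For linearized dynamics, \cite{srivastava} designs state feedback from the network data that tolerates arbitrary switching. Linear models with switching equilibria are treated under sufficiently slow switching in \cite{abdelgalil,shenoy}. The analysis of \cite{feng} allows jumps and nonlinear flows, and rests on the average dwell-time theory of \cite{hespanha,vu}. We know of no earlier network-independent dwell time for this nonlinear closed loop.

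\subsubsection{Dissipative systems with convex potentials}
Our proof borrows two ideas. Differentiating a squared distance twice and applying convexity is the method of Alvarez \cite{alvarez} and of Attouch, Goudou and Redont \cite{attouch} for the heavy ball equation. Splitting dissipated power into a convex function and its conjugate is standard for gradient flows \cite{ags}. We measure the distance from the endpoint of the trajectory and integrate against a weight adapted to the damping. The outcome is a second-order analogue of the smoothing estimate for convex gradient flows \cite{brezis}.

\begin{table}[t]
\centering
\caption{Stability results under variable inertia.}
\label{tab:summary}
\footnotesize
\begin{tabular}{lcccc}
\toprule
 & Nonlinear & Inertia & Switched & Network-free\\
Reference & flows & jumps & controllers & condition\\
\midrule
\cite{kasis} & \checkmark & & & \checkmark\\
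\cite{srivastava,abdelgalil} & & \checkmark & & \\
\cite{feng} & \checkmark & \checkmark & \checkmark & \\
Theorem~\ref{thm:main} & \checkmark & \checkmark & \checkmark & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

\emph{Notation.} Vectors are bold, $\bm 1$ is the all-ones vector, and $\norm{\cdot}$ is the Euclidean norm. A star marks an equilibrium value, $t^-$ denotes a left limit, and $a_+=\max(a,0)$. For a diagonal matrix, $|\cdot|$ acts entrywise.

\section{Model and Problem Formulation}
\subsection{Power System Model}
The grid is a connected graph with $n$ buses, line set $\mathcal E$ and susceptances $B_{ij}>0$. Lines are lossless and voltage magnitudes are constant. Let $\bde$ be the phase angles, normalized by $\bm 1^\top\bde=0$, and let $\bom$ be the frequency deviations. Write $\delta_{ij}=\delta_i-\delta_j$ and $p_{e,i}(\bde)=\sum_{j:\{i,j\}\in\mathcal E}B_{ij}\sin\delta_{ij}$. The dynamics are
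\begin{subequations}\label{eq:plant}
\begin{align}
\dot\bde&=(I-\tfrac1n\bm 1\bm 1^\top)\bom,\\
M(t)\dot\bom&=\bm p-\bm p_e(\bde)-D\bom+\bm u+\bm{\Delta d}.
\end{align}
\end{subequations}
Here $D$ is diagonal with $D_i\ge0$, $\bm p$ is the net injection and $\bm u$ is the control. The disturbance $\bm{\Delta d}$ is measurable, and $\bar d=\sup_t\norm{\bm{\Delta d}(t)}<\infty$.

The inertia $M(t)$ is diagonal, right-continuous and piecewise constant, with entries in a fixed compact subset of $(0,\infty)$. The number of modes need not be finite. The state is continuous at the switching times $t_j>0$.

\begin{definition}[Average dwell time \cite{hespanha}]
The inertia has average dwell time $\tau_a>0$ with chatter bound $N_o\in\{1,2,\dots\}$ if every interval $[t,T)$ contains at most $N_o+(T-t)/\tau_a$ switches.
\end{definition}
For $N_o=1$, this says that consecutive switches are at least $\tau_a$ apart, and $\tau_a$ is a minimum dwell time.

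\subsection{Controller Structure}
Let $\mathcal P$ be a finite pool of controllers and let $\sigma(t)\in\mathcal P$ be the active one. The Neural-PI law is
\begin{subequations}\label{eq:control}
\begin{align}
\bm u&=-\pi^{\sigma(t)}(\bom)+\phi(\bm s),\\
\dot{\bm s}&=-C^{-1}\bom-LC\phi(\bm s).
\end{align}
\end{subequations}
The maps $\pi^q$ and $\phi$ act componentwise. The diagonal matrix $C$ holds the cost coefficients $c_i>0$, and $L$ is the Laplacian of a connected undirected communication graph. The controller of \cite{feng} is the case $\phi(\bm s)=k\bm s$.

\begin{assumption}\label{as:control}
Each $\pi_i^q$ is Lipschitz and nondecreasing, with $\pi_i^q(0)=0$. The total damping $g_i^q(a)=D_ia+\pi_i^q(a)$ has slope at least $\uD_i>0$ for all $q$. Each $\phi_i$ is Lipschitz, with slope bounded below by a positive constant.
\end{assumption}
The stacked ReLU networks of \cite{feng} qualify, and one may take $\uD_i=D_i$ when $D_i>0$.

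\begin{assumption}\label{as:eq}
Let $\mathcal D=\{\bde:|\delta_{ij}|<\pi/2\text{ for all }\{i,j\}\in\mathcal E\}$ and $\gamma=-\sum_ip_i/\sum_ic_i^{-1}$. There is $\bde^*\in\mathcal D$ with $\bm p_e(\bde^*)=\bm p+\gamma C^{-1}\bm 1$.
\end{assumption}
Define $\bm s^*$ by $\phi(\bm s^*)=\gamma C^{-1}\bm 1$. Then $(\bde^*,\bm 0,\bm s^*)$ is an equilibrium for every inertia and every controller. Put
\[
\bm f=\bm p_e(\bde)-\bm p_e(\bde^*),\qquad \bm v=\phi(\bm s)-\phi(\bm s^*),
\]
and $\bm x=(\bde-\bde^*,\bom,\bm v)$. With $\Lambda=CLC$, the closed loop satisfies
\begin{subequations}\label{eq:closed}
\begin{align}
M\dot\bom&=-\bm f+\bm v-g^\sigma(\bom)+\bm{\Delta d},\label{eq:swing}\\
C\dot{\bm s}&=-\bom-\Lambda\bm v.\label{eq:integrator}
\end{align}
\end{subequations}
The vector field is globally Lipschitz in the state, so solutions exist for all time.

We allow any piecewise constant signal $\sigma$. Our estimates hold along each trajectory, so $\sigma$ may depend on the state or be random. Algorithm~1 of \cite{feng} changes controller only during short selection phases, and follows each with a trial phase. We use only this timing.

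\begin{definition}[Event-triggered timing]
The signal $\sigma$ has timing $(T_s,T_t)$ if all its switches lie in closed intervals of length at most $T_s$, called selection phases, that are at least $T_t$ apart.
\end{definition}

\subsection{Problem Formulation}
We seek conditions for Exp-ISS in terms of the following local quantities. The first two are constants $h>0$ and $\rho\ge1$ such that, for all $i$, $j$ and $t$,
\begin{equation}\label{eq:hrho}
\frac{M_i(t)}{\uD_i}\le h,\qquad \frac1\rho\le\frac{M_i(t_j)}{M_i(t_j^-)}\le\rho .
\end{equation}
The \emph{jump size} is a constant $J$ such that, for all $j$,
\begin{equation}\label{eq:J}
\Big(\max_i\frac{M_i(t_j)}{M_i(t_j^-)}-1\Big)_+\max_i\frac{M_i(t_j^-)}{\uD_i}\le J .
\end{equation}
It has units of time, and $J=(\rho-1)h$ is always admissible. The \emph{mismatch} of the pool is the least $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
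|g_i^q(a)|\le|g_i^{q'}(\kappa a)|\quad\text{for all }i,q,q'\text{ and }a\in\real .
\end{equation}
It is at most $\max_{i,q}\operatorname{Lip}(g_i^q)/\uD_i$. It equals $1$ for a single controller, however steep.

\section{Energy Estimates Under All Modes}
The energy is $V=K+U$, where $K=\frac12\bom^\top M(t)\bom$ and
\begin{align*}
U={}&\sum_{\{i,j\}\in\mathcal E}B_{ij}\int_{\delta_{ij}^*}^{\delta_{ij}}(\sin a-\sin\delta_{ij}^*)\,da\\
&+\sum_ic_i\int_{s_i^*}^{s_i}\big(\phi_i(a)-\phi_i(s_i^*)\big)\,da .
\end{align*}
The potential $U$ is convex on $\mathcal D\times\real^n$, with gradient $(\bm f,C\bm v)$. The dissipated power is
\[
P=\bom^\top g^\sigma(\bom)+\bm v^\top\Lambda\bm v .
\]
Let $\Delta M_j=M(t_j)-M(t_j^-)$. Evaluating $\bom$ at $t_j$, put
\[
\Delta K_j=\tfrac12\bom^\top\Delta M_j\bom,\qquad G_j=\tfrac12\bom^\top|\Delta M_j|\bom .
\]
Since $\bm 1^\top\bm f=0$, equations \eqref{eq:closed} give the energy balance
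\begin{equation}\label{eq:balance}
V(t)=V(t')+\int_{t'}^t(\bom^\top\bm{\Delta d}-P)+\!\!\sum_{t'<t_j\le t}\!\!\Delta K_j .
\end{equation}

We split the power as $P=\Phi+Q$, where
\[
\Phi=\sum_i\int_0^{\omega_i}g_i^\sigma(a)\,da+\tfrac12\bm v^\top\Lambda\bm v\ge0 .
\]
The slope bound in Assumption~\ref{as:control} gives
\begin{equation}\label{eq:Q}
\tfrac12\sum_i\uD_i\omega_i^2\le Q\le P .
\end{equation}
If the proportional terms are linear, then $Q=P/2$.

Given a time $T$, we record the effect of controller switching by
\[
\ell(\xi)=\xi+(\kappa-1)\,\big|\{r\in(T-\xi,T):\sigma(r)\ne\sigma(T-\xi)\}\big|,
\]
where $|\cdot|$ is Lebesgue measure. Always $\xi\le\ell(\xi)\le\kappa\xi$. The next lemma is the central estimate.

\begin{lemma}[Kinetic energy and past dissipation]\label{lem:key}
Let Assumptions~\ref{as:control} and~\ref{as:eq} hold, let $T\ge\tau>0$, and suppose $\bde\in\mathcal D$ on $[T-\tau,T]$. Suppose that on $(T-\tau,T)$ we have $M_i\le h_0\uD_i$ and that the inertia switches $m$ times, each time with $|\Delta M_{j,i}|\le h_1\uD_i$. Suppose $\ell(\xi)\le b+\mu\xi$ on $(0,\tau)$, with $b\ge0$ and $\mu\ge1$. Then, for any $a\ge3h_0+3mh_1+b$,
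\begin{align}\label{eq:key}
K(T^-)\le{}&\frac{2+3mh_1/\tau}{(1+\mu\tau/a)^{1/\mu}-1}\int_{T-\tau}^TQ\nonumber\\
&+2\!\!\sum_{T-\tau<t_j<T}\!\!G_j+2\bar d\int_{T-\tau}^T\norm{\bom}.
\end{align}
\end{lemma}

With constant inertia, one controller and no disturbance, the lemma gives
\begin{equation}\label{eq:simple}
K(T^-)\le\frac{6h_0}{\tau}\int_{T-\tau}^TP .
\end{equation}
No constant from the network appears. The second lemma bounds the total energy. Its constant does depend on the network, but it will not enter the dwell time.

\begin{lemma}[Total energy and dissipation]\label{lem:obs}
Let Assumptions~\ref{as:control} and~\ref{as:eq} hold. For each $\tau>0$ there is $c>0$ such that, whenever $M$ is constant and $\bde\in\mathcal D$ on $[t,t+\tau)$,
\[
V(t)\le c\Big(\int_t^{t+\tau}P+\bar d^2\Big).
\]
The constant does not depend on $t$, $\sigma$, the mode or the trajectory.
\end{lemma}
The lemmas are proved in Appendices~\ref{app:key} and~\ref{app:obs}.

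\section{Stability Guarantees for the Switching System}
Define the energy barrier
\[
\bar U=\min_{\{i,j\}\in\mathcal E}B_{ij}\Big[\cos\delta_{ij}^*-\Big(\frac\pi2-|\delta_{ij}^*|\Big)\sin|\delta_{ij}^*|\Big]>0 .
\]
On $\overline{\mathcal D}$ every term of $U$ is nonnegative, and evaluating a line term at $\delta_{ij}=\pm\pi/2$ shows that $U\ge\bar U$ on $\partial\mathcal D$.

\begin{theorem}[Exp-ISS with a network-independent dwell time]\label{thm:main}
Let Assumptions~\ref{as:control} and~\ref{as:eq} hold. Let the inertia satisfy \eqref{eq:hrho} and \eqref{eq:J} and have average dwell time $\tau_a$ with chatter bound $N_o$. Suppose one of the following holds.
\begin{enumerate}
\item[(i)] The signal $\sigma$ is arbitrary, and
\begin{equation}\label{eq:adt}
\tau_a>\frac{3N_o^2h}{\kappa}\Big[(3\rho-2)^{\kappa N_o}-1\Big].
\end{equation}
\item[(ii)] The signal $\sigma$ is constant, $N_o=1$, and $\tau_a>6J$. If the proportional terms are linear, $\tau_a>3J$ suffices.
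\item[(iii)] The signal $\sigma$ has timing $(T_s,T_t)$, $N_o=1$, and
\begin{equation}\label{eq:alg}
\min(\tau_a,T_t)>6J+2(\rho-1)(\kappa-1)(6J+T_s).
\end{equation}
\end{enumerate}
Then there are $A,\lambda,\beta,c_0>0$, the same for all such signals, with the following properties.
\begin{enumerate}
\item[(a)] If $\bde\in\mathcal D$ on $[0,t]$, then
\begin{equation}\label{eq:iss}
\norm{\bm x(t)}\le Ae^{-\lambda t}\norm{\bm x(0)}+\beta\bar d .
\end{equation}
\item[(b)] Let $\Gamma=1$ if the inertia does not switch in $(0,\tau_a)$, and $\Gamma=\rho^{N_o}$ otherwise. If $\bde(0)\in\mathcal D$ and
\begin{equation}\label{eq:region}
\Gamma V(0)+c_0\bar d^2<\bar U,
\end{equation}
then $\bde(t)\in\mathcal D$ and \eqref{eq:iss} hold for all $t\ge0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}, and its idea is simplest in case (ii). By \eqref{eq:simple}, a jump adds at most the fraction $6J/\tau_a<1$ of the energy dissipated since the previous jump. The remaining dissipation gives exponential decay through Lemma~\ref{lem:obs}. In case (i), the same accounting is applied to bursts of at most $N_o$ jumps.

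The thresholds do not involve $n$, $B_{ij}$, $\bde^*$, $C$, $L$ or $\phi$. The constants $A,\lambda,\beta,c_0$ do depend on these data. When $\Gamma=1$ and $\bar d=0$, the region \eqref{eq:region} is $\{V<\bar U\}$, the usual energy estimate of the region of attraction at constant inertia.

\begin{remark}[Comparison with \cite{feng}]\label{rem:compare}
{\rm The Lyapunov inequalities of \cite{feng} hold in $\mathcal D$, so we read Theorem~3 there in the sense of (a). Its threshold does not depend on $N_o$ and can be smaller than \eqref{eq:adt}, for instance when $N_o$ is large. Appendix~\ref{app:main} also recovers a threshold of that kind for nonlinear $\phi$, so one may always use the smaller of the two in (a). Theorem~\ref{thm:lower}(c) shows that, for each fixed $N_o$, \eqref{eq:adt} can be smaller than every threshold of that kind by an arbitrarily large factor.}
\end{remark}

\begin{remark}[A bus-by-bus test]
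{\rm Suppose $M(t)=r(t)M^0$ with scalar $r(t)$, as in the experiments of \cite{feng}, and let $\Delta r$ be the largest upward step of $r$. We may take $J=\Delta r\max_iM_i^0/\uD_i$. The inequality in (ii) becomes
\[
\Delta r\,M_i^0/\tau_a<\uD_i/6\quad\text{at every bus }i .
\]
This is a counterpart for jumps of the rate condition in \cite{kasis}, which reads $\dot M_i<2\uD_i$ for static damping. It remains valid however small the lowest inertia level is.}
\end{remark}

\section{Lower Bounds on a Two-Bus System}
Consider two identical buses with $\bm p=\bm 0$, $C=I$, $\phi(\bm s)=k\bm s$, one line of susceptance $B/2$ and one communication link of unit weight. The inertia switches between $m_0I$ and $\rho m_0I$, and $\uD_i=1$. Thus $h=\rho m_0$ and $J=(\rho-1)m_0$.

\begin{theorem}[Necessary dwell times]\label{thm:lower}
Fix $\rho>1$ and $m_0>0$. In each case below, there are periodic signals for which the equilibrium of the undisturbed nonlinear system is unstable.
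\begin{enumerate}
\item[(a)] With the single controller $g(a)=a$ and suitable $B,k>0$, the signal can have $N_o=1$ and $\tau_a=J/25$. For any $c<1/2$, it can have $\tau_a=cJ$ if $\rho$ is close enough to $1$.
\item[(b)] For each $T_s>0$ there are $B,c>0$ such that the following holds for all large $\kappa$. With the pool $g^1(a)=a$, $g^2(a)=\kappa a$ and suitable $k>0$, the signals can have $N_o=1$, $\tau_a=c\kappa$ and timing $(T_s,c\kappa)$.
\item[(c)] With the single controller $g(a)=a$, there are $B,c>0$ such that, for all small $k>0$, the signal can have $\tau_a=c/k$ with some chatter bound $N_o$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (a), the best constant in Theorem~\ref{thm:main}(ii) lies between $1/25$ and $6$ for every $\rho>1$, and the best constant valid for all $\rho$ is at least $1/2$. By (b), the linear growth of \eqref{eq:alg} in $\kappa$ cannot be improved for signals with event-triggered timing. A stiff controller can hold energy in the lines almost without loss and a soft one can release it just before a jump. Controller switching therefore lengthens the required dwell time, although it leaves $V$ unchanged. By (c), a network-independent threshold must depend on $N_o$.

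\section{Conclusions}
For lossless grids under Neural-PI control, we have shown that a dwell time computed from local data and the chatter bound ensures Exp-ISS while line angles stay within $\pm\pi/2$. We have also given an energy condition under which they stay there. The minimum dwell time is optimal up to an absolute constant for one controller, and has the optimal order in the mismatch for event-triggered timing. We do not know the exact constant in Theorem~\ref{thm:main}(ii), or whether the exponential dependence of \eqref{eq:adt} on $\kappa N_o$ is necessary. Line losses and limits on the total control action are not covered.

\appendices
\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
We derive a differential inequality in backward time and integrate it against a weight.

\emph{A bound on cross power.} We first show that, for any two times $r$ and $t$,
\begin{multline}\label{eq:young}
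\bom(r)^\top g^{\sigma(t)}(\bom(t))+\bm v(r)^\top\Lambda\bm v(t)\\
\le\Phi(r)+\kappa_{rt}Q(t),
\end{multline}
where $\kappa_{rt}=1$ if $\sigma(r)=\sigma(t)$ and $\kappa_{rt}=\kappa$ otherwise. Fix a bus and let $F^q(y)=\int_0^yg_i^q$. Convexity of $F^q$ gives, for all real $y,y'$,
\[
y\,g_i^q(y')\le\kappa_{rt}F^q(y/\kappa_{rt})+\kappa_{rt}\big[y'g_i^q(y')-F^q(y')\big].
\]
Take $q=\sigma(t)$, $y=\omega_i(r)$ and $y'=\omega_i(t)$. By \eqref{eq:kappa}, the first term on the right is
\[
\int_0^yg_i^q(u/\kappa_{rt})\,du\le F^{\sigma(r)}(y).
\]
Sum over the buses and add $\bm v(r)^\top\Lambda\bm v(t)\le\frac12\bm v(r)^\top\Lambda\bm v(r)+\frac12\bm v(t)^\top\Lambda\bm v(t)$. This proves \eqref{eq:young}.

\emph{The differential inequality.} For $\xi\in(0,\tau)$ put $t=T-\xi$ and
\[
\bm z(\xi)=\int_t^T\bom,\qquad Y(\xi)=\tfrac12\bm z^\top M(t)\bm z .
\]
Primes denote derivatives in $\xi$. Between inertia switches $Y'=\bm z^\top M\bom$, and \eqref{eq:swing} gives, almost everywhere,
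\begin{equation}\label{eq:Ypp}
Y''=2K+\bm z^\top\big(\bm f-\bm v+g^\sigma(\bom)-\bm{\Delta d}\big).
\end{equation}
Here $K$ and the terms in parentheses are evaluated at time $t$.

By convexity of $U$, the identity $\bm 1^\top\bm f=0$ and \eqref{eq:integrator},
\begin{align*}
U(T)-U(t)&\ge\bm f(t)^\top\bm z+\bm v(t)^\top C\big(\bm s(T)-\bm s(t)\big)\\
&=(\bm f-\bm v)(t)^\top\bm z-\int_t^T\bm v(r)^\top\Lambda\bm v(t)\,dr .
\end{align*}
Insert this in \eqref{eq:Ypp} and integrate \eqref{eq:young} over $r\in(t,T)$. Since $\int_t^T\kappa_{rt}\,dr=\ell(\xi)$,
\[
Y''\le2K+U(T)-U(t)+\int_t^T\Phi+\ell(\xi)Q-\bm z^\top\bm{\Delta d}.
\]
The balance \eqref{eq:balance} gives
\begin{align*}
U(T)-U(t)\le{}&K(t)-K(T^-)-\int_t^TP\\
&+\bar d\int_t^T\norm{\bom}+\sum_{t<t_j<T}G_j .
\end{align*}
From now on regard $Q$ as a function of $\xi$. Let $\mathcal G$ be the sum of the $G_j$ over the $m$ switches in the window, and let $\mathcal R=2\bar d\int_{T-\tau}^T\norm{\bom}$. By \eqref{eq:Q}, $K\le h_0Q$. Hence
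\begin{equation}\label{eq:diffineq}
Y''+K(T^-)\le(3h_0+b+\mu\xi)Q-\int_0^\xi Q+\mathcal G+\mathcal R .
\end{equation}

\emph{The weight.} Define
\[
w_0(\xi)=(a+\mu\xi)^{-1-1/\mu},\qquad w=w_0-w_0(\tau),
\]
and put $W(\xi)=\int_\xi^\tau w$ and $Z=W(0)$. On $[0,\tau]$ the function $w$ is nonnegative, decreasing and convex, and $w(\tau)=0$. Direct integration gives
\begin{equation}\label{eq:weight}
(a+\mu\xi)w-W=(\mu+1)(\tau-\xi)\,w_0(\tau).
\end{equation}
With $R=(1+\mu\tau/a)^{1/\mu}$, it also gives
\begin{align}\label{eq:Z}
\frac{Z}{w_0(\tau)}&=(\mu+1)\int_0^\tau\Big[\Big(1+\frac{\mu\xi}a\Big)^{1/\mu}-1\Big]d\xi\nonumber\\
&\ge\frac{(\mu+1)\tau}{2}(R-1),
\end{align}
because the integrand is concave and vanishes at $0$.

\emph{Integration by parts.} Integrate $wY''$ by parts twice on each interval between the points $\xi_j=T-t_j$. The boundary terms at $0$ vanish, since $Y(0)=Y'(0)=0$. The terms $-w'(\tau)Y(\tau)$ and $\int w''Y$ are nonnegative. Therefore $\int_0^\tau wY''\ge-\sum_je_j$, where
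\[
e_j=w\,|\bm z^\top\Delta M_j\bom|+\tfrac12|w'|\,\bm z^\top|\Delta M_j|\bm z
\]
is evaluated at $\xi_j$. Young's inequality gives
\[
e_j\le ZG_j+\Big(\frac{w^2}Z+|w'|\Big)\tfrac12\bm z^\top|\Delta M_j|\bm z .
\]
By Cauchy--Schwarz and \eqref{eq:Q},
\[
\tfrac12\bm z^\top|\Delta M_j|\bm z\le h_1\xi_j\int_0^{\xi_j}Q .
\]
Also $\xi w(\xi)\le Z$ and $\xi|w'(\xi)|\le(1+1/\mu)w_0(\xi)\le2w_0(\xi)$. Since $w\le w_0$ and $w_0$ decreases,
\[
e_j\le ZG_j+3h_1w_0(\xi_j)\int_0^{\xi_j}Q\le ZG_j+3h_1\int_0^\tau w_0Q .
\]

Now multiply \eqref{eq:diffineq} by $w$ and integrate. Using Fubini's theorem, $w_0=w+w_0(\tau)$ and the lower bound on $a$, we obtain
\begin{align*}
ZK(T^-)\le{}&\int_0^\tau\big[(a+\mu\xi)w-W+3mh_1w_0(\tau)\big]Q\\
&+2Z\mathcal G+Z\mathcal R .
\end{align*}
By \eqref{eq:weight}, the bracket is at most $w_0(\tau)[(\mu+1)\tau+3mh_1]$. Divide by $Z$ and use \eqref{eq:Z} and $\mu+1\ge2$. This gives \eqref{eq:key}. \qed

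\section{Proof of Lemma~\ref{lem:obs}}\label{app:obs}
Write $X\lesssim X'$ if $X\le cX'$, with $c$ depending only on $\tau$, the system data and the range of the inertia.

For $|a^*|<\pi/2$, the quotient $(\sin a-\sin a^*)/(a-a^*)$ extends to a continuous positive function of $a\in[-\pi/2,\pi/2]$. The grid is connected and $\bm 1^\top(\bde-\bde^*)=0$. Together with the slope bounds on $\phi$, this gives, on $\mathcal D$,
\begin{equation}\label{eq:coercive}
\norm{\bde-\bde^*}^2\lesssim(\bde-\bde^*)^\top\bm f,\qquad\norm{\bm x}^2\lesssim V\lesssim\norm{\bm x}^2 .
\end{equation}

Let $S^2=\int_t^{t+\tau}P+\bar d^2$. Since $\norm{LC\bm v}^2\le\norm{L}\,\bm v^\top\Lambda\bm v$, each of $\norm{\bom}$, $\norm{g^\sigma(\bom)}$, $\norm{\dot\bde}$ and $\norm{\dot{\bm s}}$ is $\lesssim\sqrt P$. Hence the oscillation of $\bm f-\bm v$ on the interval is $\lesssim S$.

Let $\chi\ge0$ be a translate of a fixed smooth bump with integral $1$, supported inside the interval. Multiply \eqref{eq:swing} by $\chi$ and use $\int\chi M\dot\bom=-\int\dot\chi M\bom$. This gives $\norm{\int\chi(\bm f-\bm v)}\lesssim S$. Thus $\norm{\bm f-\bm v}\lesssim S$ on the whole interval.

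Choose $t'$ in the interval with $P(t')\le S^2/\tau$. At that time,
\[
\norm{\bom}\lesssim S,\quad\bm v^\top\Lambda\bm v\lesssim S^2,\quad|\bm 1^\top\bm v|=|\bm 1^\top(\bm f-\bm v)|\lesssim S .
\]
The form $\bm v^\top\Lambda\bm v+(\bm 1^\top\bm v)^2$ is positive definite, because $\ker\Lambda$ is spanned by $C^{-1}\bm 1$. So $\norm{\bm v(t')}\lesssim S$ and then $\norm{\bm f(t')}\lesssim S$. By \eqref{eq:coercive}, $V(t')\lesssim S^2$. Finally, \eqref{eq:balance} gives $V(t)\le V(t')+\int P+\bar d\int\norm{\bom}\lesssim S^2$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We work on an interval starting at $0$ on which $\bde\in\mathcal D$. Every estimate at time $t$ uses only the trajectory up to $t$. The letter $c$ denotes constants that do not depend on the trajectory or the signals.

\emph{Bursts.} Put $N=N_o$. Let $\tau=\tau_a/N$ in cases (i) and (ii), and $\tau=\min(\tau_a,T_t)$ in case (iii). A \emph{burst} is a maximal run of inertia switches whose consecutive gaps are shorter than $\tau$. A burst has at most $N$ switches. Otherwise $N+1$ switches would lie in an interval shorter than $\tau_a$, contrary to the definition of average dwell time.

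We claim that there is $\theta\in[0,1)$ with the following property. If $t_1<t_2<\cdots$ are the switches of a burst and $t_1\ge\tau$, then for each $j$,
\begin{equation}\label{eq:claim}
\sum_{l\le j}\Delta K_l\le\theta\int_{t_1-\tau}^{t_j}P+c\,\bar d\int_{t_1-\tau}^{t_j}\norm{\bom}.
\end{equation}

\emph{Case (i).} Each window $(t_l-\tau,t_l)$ contains at most $N-1$ switches, all from the same burst. Apply Lemma~\ref{lem:key} at $T=t_l$ with
\[
h_0=h,\quad h_1=\min(1,\rho-1)h,\quad b=0,\quad\mu=\kappa,
\]
and $a=3Nh$. By \eqref{eq:adt},
\[
R=\Big(1+\frac{\kappa\tau}{3Nh}\Big)^{1/\kappa}>(3\rho-2)^N .
\]
By \eqref{eq:adt} and Bernoulli's inequality, $\tau>9N^2(\rho-1)h$. Hence the numerator in \eqref{eq:key} is at most $3$. Put
\[
H=\frac3{R-1}\int_{t_1-\tau}^{t_j}P+2\bar d\int_{t_1-\tau}^{t_j}\norm{\bom}.
\]
For $l\le j$, \eqref{eq:hrho} and the lemma give
\[
G_l\le(\rho-1)K(t_l^-)\le(\rho-1)\Big(H+3\sum_{l'<l}G_{l'}\Big).
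\]
By induction, $H+3\sum_{l\le j}G_l\le(3\rho-2)^jH$. Since $\Delta K_l\le G_l$, \eqref{eq:claim} holds with
\[
\theta=\frac{(3\rho-2)^N-1}{R-1}<1 .
\]

\emph{Case (ii).} A burst is now a single switch, at a time $T$. Let $\epsilon$ and $h_0$ be the two factors on the left of \eqref{eq:J} for this switch. Then
\[
\Delta K\le\epsilon K(T^-),\qquad\epsilon h_0\le J,\qquad\epsilon\le\rho-1 .
\]
Lemma~\ref{lem:key} with $m=b=0$, $\mu=1$ and $a=3h_0$ gives \eqref{eq:claim} with $\theta=6J/\tau_a$. For linear proportional terms $Q=P/2$, so $\theta=3J/\tau_a$.

\emph{Case (iii).} Keep $T$, $\epsilon$ and $h_0$ as in case (ii). By \eqref{eq:alg}, we can fix $\tau_0>6J$ such that
\[
\tau>\tau_0+2(\rho-1)b,\qquad b=(\kappa-1)(\tau_0+T_s).
\]
If no selection phase meets $(T-\tau_0,T)$, the argument of case (ii) on this shorter window gives \eqref{eq:claim} with the factor $6J/\tau_0<1$.

Otherwise, the earliest selection phase meeting $(T-\tau_0,T)$ begins after $T-\tau_0-T_s$ and before $T$. Since $T_t\ge\tau$, the controller is constant from $T-\tau$ until that phase begins. Hence $\ell(\xi)\le\xi+b$ on $(0,\tau)$. Lemma~\ref{lem:key} with $m=0$, $\mu=1$ and $a=3h_0+b$ gives \eqref{eq:claim} with the factor
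\[
\epsilon\,\frac{6h_0+2b}\tau\le\frac{6J+2(\rho-1)b}\tau<1 .
\]
Take $\theta$ to be the larger of the two bounds. This proves the claim.

\emph{The initial interval.} If there is no switch in $(0,\tau)$, let $T_0=0$. Otherwise let $T_0$ be the last switch of the first burst, so that $T_0\le N\tau$. Between switches, $\dot V\le-P+\bar d\norm{\bom}\le c\bar d^2$. A switch multiplies $V$ by at most $\rho$. Since $\tau\le\tau_a$,
\begin{equation}\label{eq:initial}
V(t)\le\Gamma V(0)+c\bar d^2\quad\text{on }[0,T_0].
\end{equation}

\emph{Blocks.} After $T_0$, each burst is preceded by a switch-free stretch of length at least $\tau$. Cut this stretch into pieces with lengths in $[\tau,2\tau)$, and join the last piece to the burst. If the switching stops, cut the remaining half-line into pieces of length $\tau$. This divides $(T_0,\infty)$ into blocks $(T_l,T_{l+1}]$ of length at most $(N+1)\tau$. Each block begins with a switch-free interval of length $\tau$.

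For $t$ in a block, combine \eqref{eq:balance} and \eqref{eq:claim}. Absorb the disturbance terms by $c\bar d\norm{\bom}\le\frac{1-\theta}2P+c'\bar d^2$. This gives
\begin{equation}\label{eq:block}
V(t)\le V(T_l)-\frac{1-\theta}2\int_{T_l}^tP+c\bar d^2 .
\end{equation}
At $t=T_{l+1}$, Lemma~\ref{lem:obs} yields $V(T_{l+1})\le\vartheta V(T_l)+c\bar d^2$ for a fixed $\vartheta\in(0,1)$. Iterating and using \eqref{eq:initial} and \eqref{eq:block}, we find $c_0$ such that
\begin{equation}\label{eq:final}
V(t)\le\vartheta^{\,l(t)}\,\Gamma V(0)+c_0\bar d^2 .
\end{equation}
Here $l(t)\ge\max\{0,\,t/((N+1)\tau)-2\}$ is the number of blocks completed by time $t$. With \eqref{eq:coercive}, this proves (a).

For (b), suppose that $\bde$ first reaches $\partial\mathcal D$ at a finite time. Before that time, \eqref{eq:final} gives $U\le\Gamma V(0)+c_0\bar d^2<\bar U$. This is impossible, because $U$ is continuous and $U\ge\bar U$ on $\partial\mathcal D$. \qed

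\emph{The threshold in Remark~\ref{rem:compare}.} On a switch-free interval, the block argument with $\tau=1$ gives
\[
V(t)\le c_1e^{-\alpha(t-t')}V(t')+c_1\bar d^2
\]
for network-dependent constants $c_1\ge1$ and $\alpha>0$. Each switch costs a further factor $c_1\rho$ when these bounds are composed. Over a time span $r$, the product of all factors is at most $c_1(c_1\rho)^{N_o}e^{-\alpha'r}$, where $\alpha'=\alpha-\ln(c_1\rho)/\tau_a$. If $\alpha'>0$, the sums $\sum_{t_j\le t}e^{-\alpha'(t-t_j)}$ are bounded uniformly in $t$, by the average dwell-time condition. So (a) holds for every $N_o$ and every $\sigma$ when $\tau_a>\ln(c_1\rho)/\alpha$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\eta=\delta_1-\delta_2$, $\nu=\omega_1-\omega_2$ and $\zeta=k(s_1-s_2)$. With inertia $M\in\{m_0,\rho m_0\}$ and damping $g(a)=\varrho a$, these variables form a closed subsystem. Its linearization is
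\begin{equation}\label{eq:lin}
\dot\eta=\nu,\quad M\dot\nu=-B\eta-\varrho\nu+\zeta,\quad\dot\zeta=-k\nu-2k\zeta .
\end{equation}
For periodic signals, the nonlinear period map is smooth. Its fixed point is unstable if the monodromy matrix of \eqref{eq:lin} has an eigenvalue of modulus greater than $1$.

At $k=0$ that matrix is block triangular, and one block is the monodromy matrix of
\begin{equation}\label{eq:osc}
M\ddot\eta+\varrho\dot\eta+B\eta=0 .
\end{equation}
By continuity in $k$, it suffices in (a) and (b) to find such an eigenvalue for \eqref{eq:osc}. For $\varrho=1$ and constant $M$, the quantity
\[
I_M=M\nu^2+\eta\nu+B\eta^2
\]
satisfies $\dot I_M=-I_M/M$ along \eqref{eq:osc}.

\emph{A pumping cycle.} We use classical parametric resonance. Fix $\tau\ge0$, take $\varrho=1$ and $B$ large, and start from $(\eta,\nu)=(1,0)$. Use inertia $m_0$ until the first zero of $\eta$ after time $\tau$. Then use $\rho m_0$ until the first zero of $\nu$ after a further time $\tau$. The two durations $\tau_1,\tau_2$ lie in $[\tau,\tau+O(B^{-1/2})]$. The switch multiplies $I_M$ by $\rho$, since $\eta=0$ there. The final state is therefore $(\Xi,0)$, with
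\begin{equation}\label{eq:pump}
\Xi^2=\rho\exp\Big(-\frac{\tau_1}{m_0}-\frac{\tau_2}{\rho m_0}\Big),
\end{equation}
and $\Xi$ is an eigenvalue of the transition matrix $\Pi$ of the cycle.

\emph{Part (a).} By \eqref{eq:pump}, $|\Xi|>1$ for large $B$ whenever
\[
\tau<\frac{m_0\rho\ln\rho}{\rho+1}=J\,\frac{\rho\ln\rho}{\rho^2-1}.
\]
The last fraction equals $u/(2\sinh u)$ with $u=\ln\rho$. It decreases from $1/2$, and it exceeds $\ln(100)/100>1/25$ for $\rho\le100$. This proves (a) except when $\rho>100$.

For $\rho>100$, rescale time so that $\rho m_0=1$. Then $J<1$. Take $B=25/2$, start from $(1,0)$, and use inertia $m_0$ for time $1/25$. On this interval,
\[
\nu(t)=-\frac B{m_0}\int_0^te^{-(t-r)/m_0}\eta(r)\,dr .
\]
As long as $0\le\eta\le1$, this gives $-B\le\nu\le0$. Hence $1/2\le\eta\le1$ throughout the interval, and at its end
\[
|\nu|\ge\tfrac B2(1-e^{-\rho/25})>6.1 .
\]
Now switch to inertia $1$. At that moment,
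\[
I_1=(|\nu|-\eta/2)^2+(B-\tfrac14)\eta^2\ge5.6^2+\tfrac{12.25}4>34.4 .
\]
Wait for the first zero of $\nu$ after a further time $1/25$. The oscillation has angular frequency $3.5$, so this phase lasts at most $1/25+\pi/3.5<1$. The final state is $(\Xi,0)$ with $\Xi^2>34.4/(12.5\,e)>1$. Both phases last at least $1/25>J/25$.

\emph{Part (b).} Take the pumping cycle with $\tau=0$, and fix $B$ so large that $|\Xi|>1$ and $\tau_1+\tau_2\le T_s$. Choose $c>0$ with $e^{-2Bc}|\Xi|>1$. One period consists of this cycle under $g^1$, followed by $g^2$ for time $c\kappa$ at inertia $\rho m_0$ and for time $c\kappa$ at inertia $m_0$. These signals have the required dwell time and timing.

For $\varrho=\kappa\to\infty$, the characteristic roots of \eqref{eq:osc} are $\lambda_1\sim-B/\kappa$ and $\lambda_2\sim-\kappa/M$. The right and left eigenvectors for $\lambda_1$ are $(1,\lambda_1)$ and $(1,-1/\lambda_2)$, and both tend to $(1,0)$. The transition matrix over time $c\kappa$ therefore tends to $\operatorname{diag}(e^{-Bc},0)$. The monodromy matrix tends to $\operatorname{diag}(e^{-2Bc},0)\Pi$, which has the eigenvalue $e^{-2Bc}\Xi$. This proves (b).

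\emph{Part (c).} Keep a cycle with $\tau=0$ and $|\Xi|>1$. Let $\Pi_k$ be its transition matrix for \eqref{eq:lin} with $\varrho=1$. Since $0<\det\Pi<1$, the eigenvalues of $\Pi_0$ are $\Xi$, $1$ and one of modulus less than $1$. For small $k$, the matrix $\Pi_k$ thus has a simple real eigenvalue $\Xi_k\to\Xi$ that is strictly largest in modulus.

Let $A_1$ and $A_2$ be the matrices of \eqref{eq:lin} for inertias $m_0$ and $\rho m_0$. The characteristic polynomial of $A_1$ is proportional to
\[
(m_0z^2+z+B)(z+2k)+kz .
\]
For small $k>0$, $A_1$ is therefore Hurwitz, and its rightmost eigenvalue $-\lambda_k$ is simple and real, with $\lambda_k=2k+O(k^2)$. Hence
\[
e^{\lambda_kt}e^{tA_1}\to\bm r\bm l^\top,\qquad\Xi_k^{-N}\Pi_k^N\to\tilde{\bm r}\tilde{\bm l}^\top
\]
as $t,N\to\infty$, for some nonzero vectors $\bm r,\bm l,\tilde{\bm r},\tilde{\bm l}$.

We next show that $A_1$ and $A_2$ have no common invariant subspace other than $\{0\}$ and $\real^3$. Their difference is a nonzero multiple of $\bm e_2\bm b^\top$, where $\bm e_2=(0,1,0)$ and $\bm b=(-B,-1,1)$. So a common invariant subspace either contains $\bm e_2$ or is orthogonal to $\bm b$. In the first case it is $\real^3$, because $\bm e_2$, $A_1\bm e_2$ and $A_1^2\bm e_2$ are independent for $k>0$. In the second case, solutions for $A_1$ inside it have $\dot\nu=0$. They tend to zero, so $\nu=0$, then $\eta=0$, then $\zeta=0$.

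It follows that the orbit of any nonzero vector under finite products of the matrices $e^{tA_1}$ and $e^{tA_2}$, $t\ge0$, spans $\real^3$. Choose such products $S_1,S_2$ with $\bm l^\top S_1\tilde{\bm r}\ne0$ and $\tilde{\bm l}^\top S_2\bm r\ne0$. Consider the periodic signal with monodromy matrix
\[
\Psi_N=S_2\,e^{(2N+N_1)\tau_aA_1}S_1\Pi_k^N .
\]
Here $N_1$ is a fixed integer, large enough that each period has at most $2N+N_1$ switches. The period is at least $(2N+N_1)\tau_a$. The signal therefore has average dwell time $\tau_a$, with $N_o=2(2N+N_1)$. As $N\to\infty$,
\[
\frac{\operatorname{tr}\Psi_N}{\Xi_k^Ne^{-(2N+N_1)\tau_a\lambda_k}}\to(\bm l^\top S_1\tilde{\bm r})(\tilde{\bm l}^\top S_2\bm r)\ne0 .
\]
If $\tau_a<\ln|\Xi_k|/(2\lambda_k)$, then $|\operatorname{tr}\Psi_N|>3$ for large $N$, and $\Psi_N$ has an eigenvalue of modulus greater than $1$. For small $k$, this applies to $\tau_a=c/k$ with $c=\frac15\ln|\Xi|$. \qed

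\end{document}
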